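# Report the Unseen Only: The AoI Value of Knowing When Vehicles Regain Sight

Claude

*Autonomous unpublished manuscript*

**Abstract**—In collaborative perception (CP), a vehicle stops needing broadcasts about an area once its own sensors can see that area. We ask how much age of information (AoI) is lost if vehicles report the start of each blind spell but never its end. We use the model of Ma *et al.*, with arrivals i.i.d. over time and geometric spells. We assume known statistics and make no mean-field assumption. For every per-slot bandwidth $K$, reporting delay and correlation pattern, the optimal AoI grows by a factor of at most 9, and of at most $9/2+o(1)$ as $K\to\infty$. In the limit of long spells, the worst-case factor is exactly 4 for every $K$. An explicit square-root policy attains this factor even against a clairvoyant scheduler, and a matching lower bound holds as the number of areas grows. For long spells with a common survival function $S$ of bounded hazard and finite mean, the sharp constant is $(\int\sqrt S/\int S)^2$, up to two additional slots of AoI per user. This constant is infinite for sufficiently heavy tails.

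## I. Introduction

Roadside sensors can show a vehicle what buildings and other traffic hide from it. Because a base station (BS) can refresh only a few areas per slot, it needs to know where its broadcasts are wanted. This demand keeps changing as vehicles lose and regain sight of each area.

Ma *et al.* [1] turned this observation into an AoI scheduling problem. Their policy, LocMW, uses delayed visibility reports from every vehicle in every slot. With known parameters, it performs at least as well as the best stationary randomized policy, which is within a factor of two of optimal under a mean-field assumption.

These reports carry two kinds of news. A *request* says that a vehicle has begun to need an area it cannot see. A *release* says that the vehicle has regained sight or lost interest. Releases let the BS stop transmitting to vehicles that no longer benefit, which is the motivating example of [1]. However, the benchmarks in [1] depend only on mean demands and persistence probabilities, so they cannot measure what releases contribute. We therefore ask:

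- **Q1.** *How much can the optimal AoI increase if releases are never reported?*
- **Q2.** *Can a simple policy achieve the best possible guarantee from requests alone?*

A heuristic calculation suggests the answer. Consider one user with a unit-mean exponential spell and a large budget of $n$ expected updates. A BS that sees the release can update at rate $n$ during the spell, for a total AoI of about $1/(2n)$. A BS that does not must choose a rate $r(x)$ with $\int r=n$. It pays about $\int e^{-x}/(2r(x))\,dx\ge 4/(2n)$.

The calculation ignores overlapping spells, bursts, correlated occlusions, delay and the hard bandwidth constraint. We prove that these effects cannot raise the factor above 4 in the limit of long spells, and can never raise it above 9. Our contributions are as follows.

- We derive a lower bound for clairvoyant schedulers that needs no mean-field assumption and is informative when spells are long (Theorem 1).
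- We give a request-only square-root policy, ReqSR. For any fixed number of areas, bandwidth and delay, it is within $4+o(1)$ of the clairvoyant optimum as the geometric spells lengthen. The constant 4 is the best possible, even against causal schedulers (Theorems 2 and 3).
- For geometric spells of any mean length, we convert every full-feedback policy into a request-only policy with the same bandwidth and delay. The loss is at most 9, and at most $9/2+O(\sqrt{\log K/K})$ (Theorem 4).
- For long spells with a common law of bounded hazard and finite mean, we find the sharp constant and show that heavy tails make it infinite (Theorem 5).

Section II discusses earlier work and Section III states the problem. Sections IV–VI establish the factor 4. Section VII treats arbitrary mobility, Section VIII treats non-geometric spells, and Section IX concludes.

## II. Related Work

### A. Age of Information

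Kadota *et al.* [2] analyzed randomized and Max-Weight policies for a fixed set of receivers. The square-root allocation for fixed demands appears in teletext scheduling [3] and in age-optimal cache updating [4]. Time-varying square-root rates are classical in inspection theory [5]. Tang *et al.* [6] studied cache updating with observed Markov popularities and proved asymptotic optimality for many statistically identical files.

In CP, Zhu *et al.* [7] scheduled multiple regions for timeliness, and [1] introduced the population model used here. The closest works, [1] and [6], both let the scheduler observe the demand state, possibly with delay.

### B. Scheduling with Departing Users

Approximation algorithms for impatient customers [8]–[10] maximize a reward that is collected at most once per customer. Our users need repeated updates throughout their stay, and they share each update. The comparison of soft-state and hard-state signaling in [11] examines explicit removal messages, but measures consistency and signaling cost. We know of no earlier bound on the AoI value of observing departures.

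We borrow several tools. Replacing an adaptive policy by its action probabilities is standard in work on adaptivity gaps [12]. Rounding broadcast rates with independent random offsets comes from [13], and ordering broadcasts by virtual times comes from [14].

## III. System Model and Problem Formulation

### A. System Model

There are $B$ areas and slots $t=1,2,\ldots$. In each slot the BS chooses $u_b(t)\in\{0,1\}$ with $\sum_bu_b(t)\le K$, where $1\le K\le B$. A *user* of area $b$ is one spell during which a vehicle needs $b$ but cannot see it. Its AoI is 1 in its first slot and evolves as
$$a(t+1)=(1-u_b(t))a(t)+1$$
until it leaves. Its $j$-th slot is called *tenure* $j$. Let $N_b(t)$ and $A_b(t)$ be the number and the total AoI of the users present. The system starts empty.

**User Demand Modeling.** In slot $t$, $\omega_b(t)$ users arrive in area $b$. The vectors $\omega(t)$ are bounded and i.i.d. over time, with means $\mu_b$ not all zero. Their components may be dependent.

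Given the demand history up to slot $t$, each user of area $b$ stays for slot $t+1$ with probability $\rho_b\in(0,1)$. These events may be arbitrarily correlated within and across areas. Formally, their indicators are a function of the demand history and a fresh random seed. The seeds, the arrivals and the scheduler's randomness are mutually independent. We do not need the population cap imposed in [1].

**Delayed Status Upload.** Reports are delayed by $d\ge1$ slots. We compare three classes of randomized policies, all of which know the demand law.

| Class | Information available in slot $t$ | Optimal value |
|---|---|---|
| Request-only | $\omega(1),\ldots,\omega(t-d)$ | $C^{\rm req}$ |
| Full-feedback | the entire demand history up to slot $t-d$ | $C^{\rm full}$ |
| Clairvoyant | all past and future arrivals and departures | $C^{\rm off}$ |

The full-feedback class contains every admissible policy of [1].

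### B. Problem Formulation

The cost of a policy $\pi$ is
$$C^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_b\mathbb E[A_b(t)].$$
Each optimal value is an infimum over its class, so $C^{\rm off}\le C^{\rm full}\le C^{\rm req}$. We seek the worst case of $C^{\rm req}/C^{\rm full}$. Throughout,
$$\Lambda=\sum_b\frac{\mu_b}{1-\rho_b},\qquad \delta=\max_b(1-\rho_b),\qquad D=d+\frac{2B}{K}+1.$$
Thus $\Lambda$ is the steady-state mean population, and $\sum_b\mu_b\le\delta\Lambda$. *Long spells* means $\delta\to0$ with $B$, $K$ and $d$ fixed.

## IV. Characterization of Time-Average Sum AoI

We first bound the AoI of a schedule in terms of its update rates. We then compare the two demand functionals that govern the problem with and without releases.

### A. From Update Rates to AoI

Let $r_b(t)\ge0$ satisfy $\sum_br_b(t)=K$ and be determined by the demand information available in slot $t$. Put $R_b(x)=\int_0^xr_b(\lceil z\rceil)\,dz$ and draw independent offsets $\theta_b$, uniform on $(0,1)$.

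The *token scheduler* issues a token for area $b$ when $R_b$ first reaches each of $\theta_b,\theta_b+1,\ldots$. Tokens of all areas are numbered $1,2,\ldots$ in order of issue; ties have probability zero. The area of token $n$ is updated in slot $\lceil(n+B)/K\rceil$.

Let $N_b^d(t)$ count the users of area $b$ that are present in slot $t$ and arrived by slot $t-d$.

**Lemma 1.** *The token scheduler is causal and feasible. If $\mathbb E\sum_bN_b^d(t)/r_b(t)\le V$ for every $t$, with $0/0=0$, then its cost is at most*
$$\Big(1+\frac D2\sqrt\delta\Big)^2\Big(2\Lambda+\frac V2\Big).\tag{1}$$

*Proof:* See Appendix A. ∎

### B. Two Demand Functionals

For $k\in\{1,2\}$, define
$$M_b^{(k)}=\sum_{j\ge0}\rho_b^{kj}\,\omega_b(j+1),\qquad \Psi_k=\mathbb E\Big[\Big(\sum_b\sqrt{M_b^{(k)}}\Big)^2\Big].$$

**Lemma 2.** $\Psi_1\le4\Psi_2$.

*Proof:* Separating even and odd $j$ gives $M_b^{(1)}=E_b+\rho_bO_b$. The arrival vectors are i.i.d., so each of the vectors $(E_b)_b$ and $(O_b)_b$ has the law of $(M_b^{(2)})_b$. Moreover,
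$$\sum_b\sqrt{M_b^{(1)}}\le\sum_b\sqrt{E_b}+\sum_b\sqrt{O_b}.$$
Taking $L^2$ norms proves the claim. ∎

**Insights:** *The next section shows that $\Psi_1$ limits request-only policies and $\Psi_2$ limits all policies. In these bounds, knowing the departures has the effect of replacing $\rho_b$ by $\rho_b^2$. Splitting the arrivals by parity makes the same replacement at the price of two copies of the system, and two copies cost a factor $2^2$.*

## V. Lower Bound on Time-Average Sum AoI

**Theorem 1.** *For every system of Section III, with $\xi=\sqrt{8\delta B/K}$,*
$$C^{\rm off}\ge(1-\xi)\Big(\frac\Lambda2+\frac{\Psi_2}{2K}\Big),\qquad C^{\rm req}\ge(1-\xi)\Big(\frac\Lambda2+\frac{\Psi_1}{2K}\Big).\tag{2}$$

*Proof:* We may assume $\xi<1$. Partition time into blocks of $W$ slots, and consider the block starting in slot $t$. Let $N_b'$ count the users of area $b$ present throughout the block, and let $n_b$ count the updates of $b$ in the block.

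These updates cut the block into at most $n_b+1$ runs. A run of $g$ slots costs each such user at least $g(g+1)/2$. Since $\sum_b(n_b+1)\le KW+B$, the Cauchy–Schwarz inequality shows that the average cost per slot in the block is at least
$$\sum_bN_b'\Big(\frac12+\frac{W}{2(n_b+1)}\Big)\ \ge\ \frac12\sum_bN_b'+\frac{\big(\sum_b\sqrt{N_b'}\big)^2}{2(K+B/W)}.\tag{3}$$

Now $\sqrt{N_b'}$ is the Euclidean norm of a vector of survival indicators. Given the arrivals, a user who arrived in slot $s\le t$ is counted with probability $\rho_b^{t-s+W-1}$. Whatever the correlations, Jensen's inequality gives
$$\mathbb E\big[\sqrt{N_b'}\,\big|\,\omega\big]\ge(1-\delta)^{W-1}\Big(\sum_{s\le t}\rho_b^{2(t-s)}\omega_b(s)\Big)^{1/2}.$$
Apply conditional Jensen to the square in (3) and let $t\to\infty$. By time reversal of the arrivals and monotone convergence,
$$C^{\rm off}\ge\frac{(1-\delta)^{2(W-1)}}{1+B/(KW)}\Big(\frac\Lambda2+\frac{\Psi_2}{2K}\Big).\tag{4}$$

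For a request-only policy, condition on the arrivals and on the policy's randomness. This fixes every $n_b$, while $N_b'$ has conditional mean $\rho_b^{W-1}\sum_{s\le t}\rho_b^{t-s}\omega_b(s)$. Substituting this mean on the left of (3), before applying Cauchy–Schwarz, gives (4) for $C^{\rm req}$ with $\Psi_1$ in place of $\Psi_2$.

Finally, take $W=\lceil\sqrt{B/(2K\delta)}\rceil$. The prefactor in (4) is then at least $(1-\xi/2)/(1+\xi/2)\ge1-\xi$. ∎

## VI. Request-Only Square-Root Policy

### A. The ReqSR Framework

ReqSR needs the probabilities $\rho_b$ but no knowledge of the arrival law. Set $m_b(0)=0$, and $\omega(t)=0$ for $t\le0$. Each slot has three steps.

***Step 1. Demand Prediction:*** Compute
$$m_b(t)=\rho_bm_b(t-1)+\rho_b^d\,\omega_b(t-d).$$

***Step 2. Rate Allocation:*** Set
$$r_b(t)=\frac{K\sqrt{m_b(t)}}{\sum_{b'}\sqrt{m_{b'}(t)}},$$
or $r_b(t)=K/B$ if the denominator is zero.

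***Step 3. Token Scheduling:*** Advance the token scheduler with these rates and broadcast the tokens that are due.

**Computational Complexity.** At most $K+B$ tokens are issued per slot. Sorting them dominates, so each slot takes $O(B\log B)$ operations.

### B. Performance Guarantee

Let $C^{\rm SR}$ be the cost of ReqSR.

**Theorem 2.** *For every system of Section III with $8\delta B<K$,*
$$C^{\rm SR}\le\frac{(2+D\sqrt\delta)^2}{1-\sqrt{8\delta B/K}}\;C^{\rm off}.$$
*For fixed $B$, $K$ and $d$, this factor tends to 4 as $\delta\to0$, uniformly over arrival laws and correlations.*

*Proof:* We have $\mathbb E[N_b^d(t)\mid\omega]=\sum_{s\le t-d}\rho_b^{t-s}\omega_b(s)=m_b(t)$. Hence
$$\mathbb E\sum_b\frac{N_b^d(t)}{r_b(t)}=\frac1K\,\mathbb E\Big[\Big(\sum_b\sqrt{m_b(t)}\Big)^2\Big]\le\frac{\Psi_1}K.$$
Lemmas 1 and 2 give
$$C^{\rm SR}\le\Big(1+\frac D2\sqrt\delta\Big)^2\Big(2\Lambda+\frac{\Psi_1}{2K}\Big)\le(2+D\sqrt\delta)^2\Big(\frac\Lambda2+\frac{\Psi_2}{2K}\Big).\tag{5}$$
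Theorem 1 completes the proof. ∎

No request-only policy can improve this constant.

**Theorem 3.** *Fix $K$ and $d$. Consider $B$ independent areas with $\rho_b=1-\delta$ and Bernoulli$(\delta/\sqrt B)$ arrivals. Departures within an area may have any dependence. Then*
$$\liminf_{\delta\to0}\frac{C^{\rm req}}{C^{\rm full}}\ge\frac{4}{(1+2/\sqrt B)^2\,\big(1+(4K+3)/\sqrt B\big)},$$
*and the right side tends to 4 as $B\to\infty$.*

*Proof:* Put $\lambda=1/\sqrt B$, so that $\Lambda=\sqrt B$. Keeping only the first nonzero term of $M_b^{(1)}$ gives
$$\mathbb E\sqrt{M_b^{(1)}}\ge\sum_{j\ge0}\lambda\delta(1-\lambda\delta)^j(1-\delta)^{j/2}\ \xrightarrow[\delta\to0]{}\ \frac{2\lambda}{1+2\lambda}.\tag{6}$$
By Jensen's inequality and Theorem 1,
$$\liminf_{\delta\to0}C^{\rm req}\ge\frac{4B}{2K(1+2\lambda)^2}.$$

For full feedback, write $N=\sum_bN_b$. Use the token scheduler with $r_b(t)=KN_b(t-d)/N(t-d)$, and uniform rates when $N(t-d)=0$. At most $N(t-d)$ areas were occupied in slot $t-d$, so
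$$\sum_b\frac{N_b^d(t)}{r_b(t)}\le\frac{N(t-d)^2}K.$$
The probability that two users both survive is at most the survival probability of the older one. Therefore
$$\mathbb E[N_b(t)^2]\le\lambda+2(\lambda\delta)^2\sum_{j\ge0}j(1-\delta)^j\le3\lambda.$$
Independence of the areas gives $\mathbb E[N(t)^2]\le B+3\sqrt B$. By Lemma 1,
$$\limsup_{\delta\to0}C^{\rm full}\le2\sqrt B+\frac{B+3\sqrt B}{2K}.$$
Dividing the two bounds proves the theorem. ∎

*Remark 1.* The example can respect the population cap of [1]. In each area, retain a uniformly random subset of size $\lfloor\rho_bN_b\rfloor$ or $\lceil\rho_bN_b\rceil$, with mean size $\rho_bN_b$. Then $N_b\le2/\delta$ always.

*Remark 2.* In this example, as $\delta\to0$, the mean-field value $C^{\rm LB}$ of [1] tends to $\sqrt B(1+B/K)/2$, and the randomized benchmark $C^{\rm R,*}$ tends to $B^{3/2}/K$. For fixed $K$, ReqSR costs only $O(B)$, so it beats both by an unbounded factor. This is consistent with [1], because the example violates its mean-field assumption.

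## VII. Randomized Policy for Arbitrary Mobility

Theorem 2 becomes weak when spells are short or the delay is large. We now remove both restrictions by imitating a given full-feedback policy. The construction uses two lemmas.

**Lemma 3.** *For each $K$ there is a convex, nonincreasing function $f\ge0$ on $[0,\infty)$, with $f(0)\ge1$, for which*
$$\phi_K:=2\int_0^\infty f\le2,\qquad \phi_K=1+O\big(\sqrt{\log K/K}\big)\ \text{ as }K\to\infty,$$
*and the following hold.*

1. *Let $r_b(t)\ge0$ depend only on $\omega(1),\ldots,\omega(t-d)$, with $\sum_br_b(t)\le K$. There is a request-only policy such that, for every area $b$ and interval $I$,*
$$\Pr\{b\text{ is not updated in }I\mid\omega\}\le f\Big(\sum_{t\in I}r_b(t)\Big).$$
2. *If $1\ge h_1\ge h_2\ge\cdots\ge0$, then*
$$h_1f(0)+\sum_{n\ge1}(h_n+h_{n+1})f(h_1+\cdots+h_n)\le\tfrac98\phi_K.$$

*Proof:* See Appendix B. ∎

The second lemma compares a schedule with its geometrically faded copy.

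**Lemma 4.** *For every $\rho\in(0,1)$ and every binary sequence $v_1,v_2,\ldots$,*
$$(1+\rho)\sum_{1\le p\le q}\rho^{2(q-1)}f\Big(\sum_{\tau=p}^{q-1}\rho^\tau v_\tau\Big)\le\tfrac94\phi_K\sum_{1\le p\le q}\rho^{q-1}\,\mathbf 1\Big\{\sum_{\tau=p}^{q-1}v_\tau=0\Big\}.$$

*Proof:* See Appendix C. ∎

**Theorem 4.** *For every system of Section III,*
$$C^{\rm req}\le\tfrac92\,\phi_K\,C^{\rm full}\le9\,C^{\rm full}.$$

*Proof:* Fix a full-feedback policy $\pi$.

*Construction.* For an arrival sequence $w$, let $y_b(n;w)$ be the probability that $\pi$ updates area $b$ in slot $n$ when the arrivals are $w$. It depends only on $w(1),\ldots,w(n-d)$, and $\sum_by_b(n;w)\le K$.

Split the real arrivals into two streams, $w^e(n)=\omega(2n-e)$ for $e\in\{0,1\}$. Each stream has the law of $\omega$. Define $r_b(1)=0$ and
$$r_b(2n+1-e)=y_b(n;w^e),\qquad n\ge1.$$
These rates respect the bandwidth and the delay. Let $\pi'$ implement them as in Lemma 3.

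*One user under $\pi$.* Fix the arrivals and a user of area $b$ who arrives in slot $2n-e$. Write $\rho=\rho_b$. The user has a counterpart who arrives in slot $n$ of the system driven by $w^e$ and scheduled by $\pi$. Let $v_\tau$ indicate an update of $b$ at the counterpart's tenure $\tau$, whether or not it is still present. Put $y_\tau=\mathbb E[v_\tau]$.

Let $E_q$ be the event that the counterpart is present at tenure $q$. Given $E_q$ and $v_1,\ldots,v_q$, the event $E_{q+1}$ has probability $\rho$. The laws of $(v_1,\ldots,v_q)$ given $E_q$ are therefore consistent in $q$, and they define a law $Q$ on binary sequences.

The AoI at tenure $q$ is the number of $p\le q$ such that no update occurs at tenures $p,\ldots,q-1$. Hence the counterpart's expected lifetime AoI is
$$c=\mathbb E_Q\sum_{p\le q}\rho^{q-1}\mathbf 1\Big\{\sum_{\tau=p}^{q-1}v_\tau=0\Big\}.$$
We also have
$$y_\tau\ge\Pr(E_\tau)\,\mathbb E_Q[v_\tau]\ge\rho^\tau\,\mathbb E_Q[v_\tau].\tag{7}$$

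*The same user under $\pi'$.* The rate of area $b$ at the real user's tenure $2\tau$ is $y_\tau$. Group its tenures into pairs $\{2q-1,2q\}$. The survival probabilities in pair $q$ sum to $(1+\rho)\rho^{2(q-1)}$. If $i\le j$ lie in pairs $p$ and $q$, then $\{i,\ldots,j-1\}$ contains the tenures $2\tau$ with $p\le\tau<q$.

Given the arrivals, the schedule of $\pi'$ is independent of the real departures. By Lemma 3, the real user's expected lifetime AoI satisfies
$$c'\le2(1+\rho)\sum_{p\le q}\rho^{2(q-1)}f\Big(\sum_{\tau=p}^{q-1}y_\tau\Big).$$
Substitute (7), and use convexity of $f$ to move $\mathbb E_Q$ outside. Lemma 4 then gives $c'\le\frac92\phi_Kc$.

*Summing over users.* Let $U^\pi(T)$ be the expected lifetime AoI of all users who arrive by slot $T$. The part accrued after slot $T$ is at most $\sum_b\mu_b\sum_jj^2\rho_b^{j-1}$, a finite constant. Thus $C^\pi=\limsup_TU^\pi(T)/T$ for every policy.

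Summing the per-user bound over both streams gives $U^{\pi'}(2n)\le\frac92\phi_K\cdot2U^\pi(n)$. Since $U^{\pi'}$ is nondecreasing, $C^{\pi'}\le\frac92\phi_KC^\pi$. Taking the infimum over $\pi$ completes the proof. ∎

Theorem 4 bounds the value of information. Its policy uses exact action probabilities of $\pi$, and we do not claim that these can be computed efficiently.

## VIII. Non-Geometric Blind Spells

Fix a nonincreasing, integrable function $S$ on $[0,\infty)$ with $S(0)=1$ and $S(x+y)\ge e^{-y}S(x)$ for $x,y\ge0$. The last condition bounds the hazard rate by 1.

Suppose that, given all arrivals, every user stays for more than $j$ slots with probability $S_j=S(\delta j)$. Here $\delta\in(0,1)$ is a scale parameter. Durations may be correlated, but they do not depend on the scheduler. Replace $\rho_b^j$ by $S_j$ in $\Psi_1$, $\Psi_2$ and the predictor $m_b(t)=\sum_{s\le t-d}\rho_b^{t-s}\omega_b(s)$, and set $\Lambda=\sum_b\mu_b\sum_jS_j$. Define
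$$\Gamma=\Big(\frac{\int_0^\infty\sqrt S}{\int_0^\infty S}\Big)^2.$$

**Theorem 5.** *Fix $K$, $d$ and $S$ as above.*

1. *If $\Gamma<\infty$, then for each $B$, as $\delta\to0$,*
$$C^{\rm SR}\le(1+o(1))\big(\Gamma C^{\rm off}+2\Lambda\big),$$
*uniformly over arrival laws and correlations.*
2. *For every $0<\Gamma'<\Gamma\le\infty$ there is a $B$ such that, for all sufficiently small $\delta$, some system satisfies $C^{\rm req}>\Gamma'C^{\rm full}+2\Lambda$.*

*Proof:* We have $S_{j+1}\ge(1-\delta)S_j$, and hence $\sum_b\mu_b\le\delta\Lambda$. The proofs of Lemma 1, Theorem 1 and the first inequality of (5) use only these facts and the marginal survival probabilities. They therefore remain valid.

For part 1, define on $\mathbb R^n$
$$\|x\|=\Big(\mathbb E\Big[\Big(\sum_b\Big(\sum_{j<n}x_j^2\,\omega_b(j+1)\Big)^{1/2}\Big)^2\Big]\Big)^{1/2}.$$
This is a seminorm. It is invariant under permutations of the coordinates because the arrival vectors are i.i.d.

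Normalize $(S_j)_{j<n}$ and $(\sqrt{S_j})_{j<n}$ to sum to one. Both vectors are nonincreasing, as is the ratio of the first to the second. So every partial sum of the first is at least the corresponding partial sum of the second. By the Hardy–Littlewood–Pólya and Birkhoff theorems [15], the second vector is a convex combination of permutations of the first. Its seminorm is therefore no larger. Letting $n\to\infty$ gives
$$\Psi_1\le\Big(\frac{\sum_j\sqrt{S_j}}{\sum_jS_j}\Big)^2\Psi_2.$$
The coefficient tends to $\Gamma$ as $\delta\to0$. Together with (2) and (5), this proves part 1.

For part 2, use the arrivals of Theorem 3 with independent durations. The argument of (6) gives
$$\liminf_{\delta\to0}C^{\rm req}\ge\frac B{2K}\Big(\int_0^\infty e^{-x/\sqrt B}\sqrt{S(x)}\,dx\Big)^2.$$
The population is a sum of independent indicators, so $\mathbb E[N(t)^2]\le\Lambda^2+\Lambda$, where $\Lambda\to\sqrt B\int S$. The full-feedback policy in the proof of Theorem 3 then gives
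$$\limsup_{\delta\to0}C^{\rm full}\le\frac B{2K}\Big(\int_0^\infty S\Big)^2+O(\sqrt B).$$
Let $B\to\infty$ and apply monotone convergence. ∎

For $S(x)=e^{-x}$ we recover $\Gamma=4$. For $S(x)=(1+x/2)^{-2}$ the mean is finite but $\Gamma=\infty$. Thus Theorem 4 cannot extend to all duration laws.

## IX. Conclusion

With i.i.d. arrivals and geometric blind spells, reporting regained sight improves the optimal AoI by at most a universal factor. The worst-case factor is exactly 4 in the limit of long spells, where ReqSR attains it. For arbitrary mobility we have placed it between 4 and $\frac92\phi_K\le9$, and its exact value remains open. Heavy-tailed spells can make the factor unbounded. All of our policies assume a known duration law, which cannot be learned from requests and must be calibrated separately.

## Appendix A: Proof of Lemma 1

The number of tokens that area $b$ has issued by time $x$ differs from $R_b(x)$ by less than 1. So if token $n$ is issued at time $x$, then $|n-Kx|<B$, and its slot lies in $[\lceil x\rceil,\,x+2B/K+1)$. This proves causality. Each slot receives at most $K$ tokens, which proves feasibility.

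Fix a horizon $T$ and condition on the whole demand process. Consider a user of area $b$ present in slots $s,\ldots,e$, with $e$ truncated at $T$, and put $\ell=e-s+1$. Condition also on $\theta_b$.

The tokens of $b$ issued in $(s+d-1,e]$ cut this interval into pieces of lengths $h_0,\ldots,h_n$. If the interval is empty, take $n=0$ and $h_0=0$. The integral of $r_b$ over each piece is at most 1. By Cauchy–Schwarz, $h_i^2$ is at most the integral of $1/r_b$ over piece $i$. Hence
$$\sum_ih_i^2\le H:=\sum_{t=s+d}^e\frac1{r_b(t)}.$$

Ignoring all other tokens of $b$ can only increase the user's AoI. The remaining updates cut its stay into runs of $g_0,\ldots,g_n$ slots, some possibly empty. Its total AoI is then at most $\ell+\frac12\sum_ig_i(g_i-1)$. The bounds on a token's slot give $g_0\le h_0+D$, and $g_n\le h_n$ if $n\ge1$.

For $0<i<n$, let $Z_i$ count the tokens of other areas issued in piece $i$. Then
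$$g_i\le\lceil(Z_i+1)/K\rceil\le Z_i/K+1.$$
An area whose rate integrates to $z$ over the piece issues $\lfloor z\rfloor$ or $\lceil z\rceil$ tokens there, with mean $z$ and variance at most $z$. These counts are independent across areas. So $Z_i$ has mean and variance at most $Kh_i$, and
$$\mathbb E[g_i(g_i-1)]\le\mathbb E\Big[\frac{Z_i}K\Big(\frac{Z_i}K+1\Big)\Big]\le h_i^2+2h_i.$$
Since $\sum_ih_i\le\ell$ and $h_0\le\sqrt H$, the user's conditional expected AoI is at most $2\ell+\frac12(\sqrt H+D)^2$.

Now sum over the users who arrive by slot $T$. Their expected number is at most $T\delta\Lambda$. Also $\mathbb E\sum\ell\le T\Lambda$ and $\mathbb E\sum H\le TV$. Minkowski's inequality bounds the cost per slot by
$$2\Lambda+\tfrac12\big(\sqrt V+D\sqrt{\delta\Lambda}\big)^2\le\Big(\sqrt{2\Lambda+V/2}+D\sqrt{\delta\Lambda/2}\Big)^2.$$
Since $\sqrt{\Lambda/2}\le\frac12\sqrt{2\Lambda+V/2}$, this gives (1). ∎

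## Appendix B: Proof of Lemma 3

A *draw* in slot $t$ selects area $b$ with probability $r_b(t)/K$, and no area with the remaining probability. All draws are independent. Updating the results of $K$ draws per slot gives part 1 with $f(x)=e^{-x}$, for which $2\int f=2$.

For $K\ge36$ there is a second scheme. Put $J=\lceil\sqrt{2K\ln K}\rceil<K/2$ and $\alpha=1-2J/K$. Using independent uniform offsets $\theta_b$, *nominate* area $b$ in slot $t$ if $(\alpha R_b(t-1),\alpha R_b(t)]$ meets $\theta_b+\mathbb Z$. Update all nominees if there are at most $K-J$ of them, and none otherwise. In addition, update the results of $J$ draws.

Let $x=\sum_{t\in I}r_b(t)$. Area $b$ has no nomination in $I$ with probability $(1-\alpha x)^+$. Otherwise, condition on $\theta_b$ and consider its first nomination in $I$. The number of other nominees in that slot is a sum of independent indicators with mean at most $K-2J$. By the Chernoff bound, it reaches $K-J$ with probability at most $e^{-J^2/(2K)}\le1/K$. Independently, the draws miss $b$ throughout $I$ with probability at most $e^{-Jx/K}$. So part 1 holds with
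$$f(x)=(1-\alpha x)^++\frac1Ke^{-Jx/K},\qquad 2\int_0^\infty f=\frac K{K-2J}+\frac2J.$$
Choosing the available scheme with the smaller integral gives the stated bounds on $\phi_K$.

In part 2, the left side is twice the trapezoidal sum of $f$ on the grid that starts at 0 and has steps $h_1,h_2,\ldots$. It suffices to show that this sum is at most $9/8$ of the integral for each summand of $f$.

For $e^{-\beta x}$ with $0<\beta\le1$, the ratio of trapezoid to integral on a cell of length $h\le1$ is
$$\frac{\beta h}2\coth\frac{\beta h}2\le\frac12\coth\frac12<\frac98.$$

For $(1-\alpha x)^+$, rescale to $\alpha=1$. The steps remain nonincreasing and at most 1. The trapezoidal rule is exact except on a cell that contains 1 in its interior. Such a cell is not the first one. If it starts at $1-z$, its length therefore satisfies $h\le h_1\le1-z$. Its error is
$$\frac{z(h-z)}2\le\frac{z(1-2z)}2\le\frac1{16},$$
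which is one eighth of the integral $1/2$. ∎

## Appendix C: Proof of Lemma 4

Let $\tau_1<\tau_2<\cdots$ be the positions of the ones in $v$, and put $\tau_0=0$. If there are finitely many, append $\infty$ as the last position. Define
$$G_j=\mathbb Z\cap(\tau_{j-1},\tau_j],\qquad \sigma_j=\rho^{\tau_j},\qquad z_j=\sigma_{j-1}+\sigma_j,\qquad Y_j=\sum_{l=1}^{j-1}\sigma_l,$$
$$x_j=\sum_{q\in G_j}\rho^{q-1},\qquad c_j=\sum_{p\le q\text{ in }G_j}\rho^{q-1}.$$
The sum on the right side of the lemma is $\sum_jc_j$. For $p\in G_i$ and $q\in G_j$ with $p\le q$, the argument of $f$ on the left side is $Y_j-Y_i$. Summing geometric series gives
$$(1+\rho)\sum_{q\in G_j}\rho^{2(q-1)}=\frac{\sigma_{j-1}^2-\sigma_j^2}{1-\rho}=z_jx_j.\tag{8}$$

*Pairs within one gap.* On $G_j$, the sequence $q-\tau_{j-1}$ increases and $\rho^{q-1}$ decreases. Chebyshev's sum inequality with weights $\rho^{q-1}/x_j$, combined with (8), gives
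$$(1+\rho)\sum_{q\in G_j}(q-\tau_{j-1})\rho^{2(q-1)}\le z_jc_j.$$
These pairs contribute at most $z_jc_jf(0)$.

*Pairs in gaps $i<j$.* By (8), these contribute $|G_i|\,x_jz_jf(Y_j-Y_i)$. The definitions give
$$c_i\ge\tfrac12\sigma_i|G_i|^2,\qquad x_j^2\le2\sigma_{j-1}c_j.$$
Since $\sigma_{j-1}\le\sigma_i$, it follows that $|G_i|\,x_j\le2\sqrt{c_ic_j}\le c_i+c_j$.

*Collecting terms.* The left side of the lemma is thus at most $\sum_jc_j(P_j+P_j')$, where
$$P_j=\sigma_jf(0)+\sum_{l>j}z_lf(Y_l-Y_j),\qquad P_j'=\sigma_{j-1}f(0)+z_j\sum_{i<j}f(Y_j-Y_i).$$
Part 2 of Lemma 3 with steps $\sigma_j,\sigma_{j+1},\ldots$, padded with zeros if necessary, gives $P_j\le\frac98\phi_K$.

For $P_j'$, we have $z_j\le2\sigma_{j-1}$ and $Y_j-Y_{j-n}\ge n\sigma_{j-1}$. Since $f$ is nonincreasing, part 2 with all steps equal to $\sigma_{j-1}$ gives $P_j'\le\frac98\phi_K$. Adding the two bounds proves the lemma. ∎
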